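\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cp}{\overline{\mathbb{C}}_+}
\newcommand{\Alg}{\mathfrak{A}}
\newcommand{\jj}{\mathbf{j}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}
\title{Dynkin's Isomorphism with Signs\\ for All Nondegenerate Gaussian Vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Khare extended Dynkin's isomorphism to Gaussian fields with a diagonally dominant precision matrix by giving a sign to each path of a Markov chain. We show that if the sign is first averaged over paths with the same occupation times, the identity holds for every nondegenerate Gaussian vector, even when the path measure is infinite. We also determine which degenerate vectors have a signed isomorphism. For a fixed number $N\ge2$ of variables and covariance eigenvalues in $[1/\kappa,1]$, the total mass needed in the worst case has exact order $\kappa^{(N-2)/4}$. On a countable state space the identity holds for transient precision matrices with summable rows that are diagonally dominant outside a finite set. An example shows that positive definiteness alone is not enough there.
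\end{abstract}

\section{Introduction}
Let $A=(A_{uv})$ be a real symmetric matrix indexed by a countable set $\X$. Call $A$ \emph{transient} if its finite principal submatrices $A_\Lambda$ are positive definite and $\sup_\Lambda (A_\Lambda^{-1})_{uu}<\infty$ for each $u$. The inverses $A_\Lambda^{-1}$, padded with zeros, increase with $\Lambda$ as quadratic forms, so they converge entrywise to a covariance matrix $\Sigma$. Let $Z=\{Z_u\}_{u\in\X}$ be the centered Gaussian field with this covariance, and write $Z^2=\{Z_u^2\}_{u\in\X}$. When $\X$ is finite, $Z$ is an arbitrary nondegenerate centered Gaussian vector and $A=\Sigma^{-1}$.

A path from $x$ to $y$ consists of states $x=y_0,y_1,\dots,y_n=y$, with $n\ge0$ and $y_{i-1}\ne y_i$, and holding times $t_0,\dots,t_n>0$. Define a measure on paths, a sign, and occupation times $l=\{l_u\}_{u\in\X}$ by
\[
d\mu_{xy}=\prod_{i=1}^n|A_{y_{i-1}y_i}|\prod_{i=0}^n e^{-A_{y_iy_i}t_i}\,dt_i,\qquad
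H=\prod_{i=1}^n\operatorname{sgn}(-A_{y_{i-1}y_i}),\qquad l_u=\sum_{i:\,y_i=u}t_i .
\]
This describes a chain which jumps from $u$ to $v$ at rate $|A_{uv}|$ and is killed at rate $A_{uu}-\sum_{v\ne u}|A_{uv}|$. Khare \cite{Kh} considers $A=-Q\circ\mathcal S$, the entrywise product of a transient symmetric generator and a matrix of signs. Then all killing rates are nonnegative, $\mu_{xy}$ is finite, and he proves that for bounded Borel $F$,
\begin{equation}\label{khare}
\E\big[Z_xZ_yF(Z^2/2)\big]=\int\E\big[F(Z^2/2+l)\big]\,H\,d\mu_{xy}.
\end{equation}
Dynkin's isomorphism \cite{Dy} is the case $H\equiv1$.

For a general covariance some killing rates are negative, and the right side of (\ref{khare}) can be undefined. For instance, the $3\times3$ matrix with diagonal entries $1$ and all other entries $p\in[1/2,1)$ is positive definite, but every $\mu_{xy}$ is infinite. However, $\mu_{xy}$ is always finite on paths of bounded duration in a fixed finite set. Hence the \emph{mean sign}
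\[
\bar H=\mu_{xy}[\,H\mid l\,]\in[-1,1]
\]
is well defined as a conditional expectation. Our first result is that this averaging removes the divergence.

\begin{thm}\label{main}
Let $A$ be transient. Suppose that $\X$ is finite or, more generally, that there is $m:\X\to(0,\infty)$ with $\sum_v|A_{uv}|m_v<\infty$ for all $u$ and
\begin{equation}\label{dom}
\sum_{v\neq u}|A_{uv}|m_v\le A_{uu}m_u\quad\text{for all but finitely many }u.
\end{equation}
Then $\int|\bar H|\,d\mu_{xy}<\infty$ for all $x,y\in\X$, and for every bounded Borel $F$,
\begin{equation}\label{iso}
\E\big[Z_xZ_yF(Z^2/2)\big]=\int\E\big[F(Z^2/2+l)\big]\,\bar H\,d\mu_{xy}.
\end{equation}
\end{thm}

If $\mu_{xy}$ is finite, $\bar H$ can be replaced by $H$, so Khare's theorem is a special case, with $m\equiv1$ and no exceptional rows. For finite $\X$ one can also use an ordinary killed Markov chain with a bounded weight (Corollary \ref{chain}). For infinite $\X$ we do not claim that (\ref{dom}) is necessary, but it cannot be omitted, even when $A$ and $\Sigma$ are both bounded and of finite range (Proposition \ref{diamond}).

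We next ask how far any identity of this form can go. Let $Z$ be any centered Gaussian field on $\X$. A \emph{signed isomorphism} at $(x,y)$ is a finite measure $\mu_{xy}$ on an arbitrary space, together with measurable maps $l$ into $[0,\infty)^\X$ and $H$ into $[-1,1]$, such that (\ref{khare}) holds for all bounded Borel $F$. Its \emph{mass} is the total mass of $\mu_{xy}$.

\begin{thm}\label{sing}
Let $\X$ be finite. Let $\Sigma$ be a possibly singular covariance matrix with positive diagonal, such that the graph $\{uv:\Sigma_{uv}\neq0\}$ is connected. The following are equivalent.
\begin{enumerate}
\item[(a)] There is a signed isomorphism at some pair $(x,y)$.
\item[(b)] There is a signed isomorphism at every pair $(x,y)$.
\item[(c)] The covariance becomes nonsingular when only one variable is kept from each class of proportional variables $Z_u$.
\end{enumerate}
\end{thm}

Any Gaussian vector splits into zero variables and independent blocks of this kind, so this settles the existence question for finite $\X$. For example, $(Z_1,Z_2,Z_1+Z_2)$, with $Z_1,Z_2$ independent standard normals, has no signed isomorphism. Our last result gives the exact rate at which the mass can grow near degeneracy.

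\begin{thm}\label{mass}
For $N\ge2$ and $\kappa\ge1$, let $M_N(\kappa)$ be the supremum, over $N\times N$ covariances with $\kappa^{-1}I\le\Sigma\le I$ and over $x,y$, of the least mass of a signed isomorphism at $(x,y)$. This least mass equals $\int|\bar H|\,d\mu_{xy}$, and there are constants $c_N,C_N>0$, depending only on $N$, such that
\[
c_N\,\kappa^{(N-2)/4}\le M_N(\kappa)\le C_N\,\kappa^{(N-2)/4}.
\]
\end{thm}

Earlier work is discussed in Section 3. Theorems \ref{main} and \ref{sing} are proved in Section 4, and Theorem \ref{mass} in Section 5.

\section{Preliminaries}
For a finite complex measure $\nu$ on $[0,\infty)^\X$, let $\|\nu\|$ be its total variation and $\mathcal L\nu(d)=\int e^{-\langle d,l\rangle}\nu(dl)$ its transform. We write $D=\diag(d)$. For finitely supported $d\ge0$, the law of $Z$ tilted by $e^{-\langle d,Z^2\rangle/2}$ is Gaussian with covariance
\[
\Phi(d)=(I+\Sigma D)^{-1}\Sigma .
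\]
The entry $\Phi_{xy}(d)$ can be computed on any finite set containing $x$, $y$ and the support of $d$. If $\X$ is finite and $\Sigma=A^{-1}$, then $\Phi(d)=(A+D)^{-1}$.

\begin{lem}\label{laplace}
A finite signed measure $\nu$ satisfies
\[
\E[Z_xZ_yF(Z^2/2)]=\int\E[F(Z^2/2+l)]\,\nu(dl)
\]
for all bounded Borel $F$ if and only if $\mathcal L\nu(d)=\Phi_{xy}(d)$ for all finitely supported $d\ge0$. There is at most one such $\nu$. It exists if and only if there is a signed isomorphism at $(x,y)$, and then the least mass is $\|\nu\|$.
\end{lem}

\begin{proof}
Each side integrates $F$ against a finite signed measure. The transforms of these measures are $\E e^{-\langle d,Z^2\rangle/2}$ times $\Phi_{xy}(d)$ and times $\mathcal L\nu(d)$ respectively, and transforms determine measures. A signed isomorphism gives $\nu$ as the image of $H\mu_{xy}$ under $l$, so its mass is at least $\|\nu\|$. Conversely, take $\mu_{xy}=|\nu|$ and $H=d\nu/d|\nu|$.
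\end{proof}

For finite $\Lambda\subset\X$ let $O_\Lambda=\{l:\ l_u>0\text{ if and only if }u\in\Lambda\}$. Let $\Alg$ consist of the finite complex measures which are carried by the union of these faces and have a Lebesgue density on each. It is a commutative Banach algebra under convolution, with unit $\delta_0$. Put $\Cp=\{\re d\ge0\}\cup\{\infty\}$, and read $e^{-\infty\cdot t}$ as $1_{\{t=0\}}$. For $\nu\in\Alg$ the transform is continuous on $\Cp^{\X}$, by the Riemann--Lebesgue lemma. Setting $d_u=\infty$ restricts $\nu$ to $\{l_u=0\}$.

We use Wiener's lemma in the following form: \emph{if $\nu\in\Alg$ and $\mathcal L\nu$ has no zero on $\Cp^{\X}$, then $\nu$ is invertible in $\Alg$.} Indeed, the characters of $\mathbb C\delta_0\oplus L^1(0,\infty)$ are the evaluations of the transform at points of $\Cp$ \cite{GRS}. The copies of this algebra on the coordinate axes generate a dense subalgebra of $\Alg$. So every character of $\Alg$ is an evaluation, and Gelfand's criterion applies.

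\begin{lem}\label{series}
Let $|\X|=N<\infty$, and let $M$ be a complex matrix with $M+M^*$ positive definite. Then $(M+D)^{-1}_{xy}$ is the transform of a measure $\nu^M_{xy}\in\Alg$. Its restriction to $\{l=0\text{ off }\Lambda\}$ is $\nu^{M_\Lambda}_{xy}$ if $x,y\in\Lambda$, and is zero otherwise.
\end{lem}

\begin{proof}
Choose $c>0$ so that $B=I-M/c$ has operator norm $\varrho<1$. Put $z_u=c/(c+d_u)$ and $\Gamma=\diag(z)$. Then
\begin{equation}\label{neumann}
(M+D)^{-1}_{xy}=\frac1c\sum_{n\ge0}\big((\Gamma B)^n\Gamma\big)_{xy}=\frac1c\sum_{n\ge0}\ \sum_{|k|=n+1}b_k\,z^k .
\end{equation}
Here $b_k$ is the sum of $\prod_iB_{y_{i-1}y_i}$ over sequences from $x$ to $y$, with repetitions allowed, in which each $u$ occurs $k_u$ times. The $n$th polynomial is bounded by $\varrho^n$ on the torus $\{|z_u|=1\}$. By Parseval's identity and the Cauchy--Schwarz inequality,
\begin{equation}\label{parseval}
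\sum_{|k|=n+1}|b_k|^2\le\varrho^{2n},\qquad\sum_{|k|=n+1}|b_k|\le(n+2)^{N/2}\varrho^n .
\end{equation}
Each $z^k$ is the transform of a product of gamma laws and point masses at $0$. So (\ref{neumann}) converges absolutely in $\Alg$. For the last statement set $z_u=0$ off $\Lambda$.
\end{proof}

\section{History}
Dynkin's theorem \cite{Dy} grew out of the random walk representations of Symanzik and of Brydges, Fr\"ohlich and Spencer \cite{BFS}. Its scope is tied to infinite divisibility. By work of Griffiths \cite{Gr}, Bapat \cite{Ba}, and Eisenbaum and Kaspi \cite{EK}, a nondegenerate Gaussian vector has infinitely divisible squares exactly when its covariance is a Green function up to signs and scales. Condition (c) of Theorem \ref{sing} occurs in \cite{Zh} as a necessary condition for infinite divisibility.

Signs and phases on paths appear in Khare \cite{Kh} and Le Jan \cite{LJ}. Lawler and Perlman \cite{LPe} prove a loop isomorphism for signed and complex weights whose matrix of absolute values has spectral radius below one; see also \cite{LPa}. This condition is called walk-summability in \cite{MJW}. On a finite set it says precisely that the measures $\mu_{xy}$ are finite, which is the condition Theorem \ref{main} removes. Kassel and L\'evy \cite{KL} treat vector bundles with a connection. Their Dynkin identity uses a finite path measure, and replaces exponentials of occupation times by time-ordered products of matrices. Lupu \cite{Lu} identifies the sign-twisted field on a metric graph with a topologically conditioned free field. For the covariance alone, that is for $F\equiv1$, a resummation of walks valid for all positive definite matrices is given in \cite{GCTJ}.

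Several of our tools are borrowed. Series in products of gamma laws were used by Royen \cite{Ro} for the multivariate chi-square distribution. Formula (\ref{bhk}) below is the local time density of Brydges, van der Hofstad and K\"onig \cite{BHK}, who state it for Markov generators. The finite case of Theorem \ref{main} is a short step from either of these. The rescaling of a Fourier multiplier in Section 4.2 follows the method of Brenner \cite{Br} for symmetric hyperbolic systems. Section 5 uses Bernstein's argument for absolute convergence of Fourier expansions, and the theorem of Comte, Lion and Rolin \cite{CLR} on subanalytic integrals. We know of no earlier version of Theorems \ref{sing} and \ref{mass}, or of Theorem \ref{main} with $\mu_{xy}$ infinite.

\section{Generalization of the Signed Isomorphism}
\subsection{The finite case}
We prove Theorem \ref{main} for finite $\X$. Choose $d^0\ge0$ so that $A+D^0$ is strictly diagonally dominant. For $d\ge d^0$, integrating out the holding times gives an absolutely convergent Neumann series,
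\[
\int e^{-\langle d,l\rangle}H\,d\mu_{xy}=\sum_{n\ge0}\ \sum_{y_0,\dots,y_n}\frac{\prod_{i=1}^n(-A_{y_{i-1}y_i})}{\prod_{i=0}^n(A_{y_iy_i}+d_{y_i})}=(A+D)^{-1}_{xy}.
\]
By uniqueness of transforms, the image of $e^{-\langle d^0,l\rangle}H\mu_{xy}$ under $l$ is $e^{-\langle d^0,l\rangle}\nu^A_{xy}$. Thus $\bar H$ is the density of $\nu_{xy}^A$ with respect to the image of $\mu_{xy}$, and
\begin{equation}\label{norm}
\int|\bar H|\,d\mu_{xy}=\|\nu^A_{xy}\|<\infty .
\end{equation}
Lemma \ref{laplace} now gives (\ref{iso}), and shows that (\ref{norm}) is the least mass. \qed

\begin{cor}\label{chain}
Let $|\X|=N<\infty$, and let $A$ be positive definite with smallest eigenvalue $\lambda$ and largest eigenvalue $\kappa\lambda$. Let $Q$ be the transient generator with $q_{uu}=-\lambda$ and $q_{uv}=\lambda/N$ for $u\neq v$. Then (\ref{iso}) holds with $\mu_{xy}$ replaced by the finite path measure of $-Q$, and $\bar H$ replaced by a function of $l$ of absolute value at most $(N\kappa)^N$.
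\end{cor}

\begin{proof}
Use (\ref{neumann}) with $c=\kappa\lambda$ for both $A$ and $-Q$. For $A$, (\ref{parseval}) gives $|b_k|\le\varrho^{n}$ with $\varrho=1-1/\kappa$. For $-Q$, the matrix $B$ has diagonal entries $\varrho$ and other entries $1/(N\kappa)$. Any sequence from $x$ to $y$ can be rearranged, keeping its endpoints, so that it changes state at most $N$ times. So whenever the coefficient for $A$ is nonzero, the one for $-Q$ is at least $\varrho^n(N\kappa)^{-N}$. Hence $|\nu^A_{xy}|\le(N\kappa)^N\nu^{-Q}_{xy}$, and we take the Radon--Nikodym derivative.
\end{proof}

\subsection{The singular case}
We prove Theorem \ref{sing}. Under (c) we have $Z_u=\gamma_uZ_{r(u)}$, where the representatives $Z_{r(u)}$ form a nondegenerate vector. Take its measure $\nu_{r(x)r(y)}$, push it forward by $l_u=\gamma_u^2l_{r(u)}$, and multiply by $\gamma_x\gamma_y$. This proves (b), which implies (a).

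Now suppose that (a) holds, with measure $\nu$, and that (c) fails. Write $\Sigma$ as the Gram matrix of vectors $v_u$. Then
\[
\mathcal L\nu(d)=\Phi_{xy}(d)=v_x^T\Big(I+\sum_ud_uv_uv_u^T\Big)^{-1}v_y .
\]
Among the representatives there is a minimal linearly dependent set $\{v_u\}_{u\in S}$, and $|S|\ge3$. We reduce to three vectors in a plane and then obtain a contradiction.

\smallskip\noindent\emph{Step 1: we may assume that $\Sigma$ has no zero entry.} If $u_0,\dots,u_n$ is a shortest path in the graph of $\Sigma$, the coefficient of $d_{u_1}\cdots d_{u_{n-1}}$ in the $(u_0,u_n)$ entry of $\Phi(d)=\Sigma-\Sigma D\Sigma+\cdots$ is $\pm\prod_i\Sigma_{u_{i-1}u_i}\ne0$. So every entry of $\Phi$ is a nonzero rational function, and for some $d^0\ge0$ no entry of $\Phi(d^0)$ vanishes. Replace $\nu$ by $e^{-\langle d^0,l\rangle}\nu$, and apply $(I+\sum_u d^0_uv_uv_u^T)^{-1/2}$ to all the vectors. This preserves the last display and all linear relations, and the new Gram matrix is $\Phi(d^0)$.

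\smallskip\noindent\emph{Step 2: reduction to a plane.} Let $V$ be the span of $\{v_u\}_{u\in S}$. The orthogonal projections $a,b$ of $v_x,v_y$ on $V$ are nonzero by Step 1. Up to a scalar there is one relation $\sum_Sc_uv_u=0$, and all $c_u\ne0$. Write $a=\sum_S\alpha_uc_uv_u$ and $b=\sum_S\beta_uc_uv_u$. Neither $\alpha$ nor $\beta$ is constant. Choose two points where $\alpha$ differs, and add a third to get a set $T\subset S$ on which $\beta$ is also nonconstant.

Let $P$ be the orthogonal projection onto the orthogonal complement in $V$ of $\{v_u\}_{u\in S\setminus T}$. This complement is a plane. Any relation among the three vectors $w_u=Pv_u$, $u\in T$, lifts to a relation on $S$, so it is a multiple of $\sum_Tc_uw_u=0$. Hence $Pa\neq0$, $Pb\ne0$, and no two of the $w_u$ are proportional. In particular the matrices $w_uw_u^T$ form a basis of the real symmetric $2\times2$ matrices.

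Set $d_u=0$ off $S$, and let $d_u=\tau\to\infty$ on $S\setminus T$. This restricts $\nu$ to $\{l=0\text{ on }S\setminus T\}$ and takes the marginal on $T$. The transform becomes a constant plus $(Pa)^T(I+\sum_Td_uw_uw_u^T)^{-1}Pb$. Continue analytically to imaginary $d$ and change variables linearly. We find that
\[
\phi(M)=(Pa)^T(I+iM)^{-1}Pb
\]
is the Fourier transform of a finite measure on the space of symmetric $2\times2$ matrices.

\smallskip\noindent\emph{Step 3: rescaling.} Choose an orthonormal basis of the plane in which the first coordinates $a_1,b_1$ of $Pa,Pb$ are nonzero. The functions
\[
\phi_R(p,q)=\phi\begin{pmatrix}p&\sqrt R\,q\\ \sqrt R\,q&R\end{pmatrix},\qquad R>0,
\]
are Fourier transforms of complex measures on $\R^2$ with uniformly bounded total variation. Here $\det(I+iM)=(1+ip)(1+iR)+Rq^2$, so as $R\to\infty$,
\[
\phi_R(p,q)\longrightarrow\frac{a_1b_1}{1+i(p-q^2)}
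\]
pointwise and boundedly. Take a weak-$*$ limit of the measures and test against Schwartz functions. The limit function, being continuous, is then the Fourier transform of a finite measure, and so it is uniformly continuous. Comparing the points $(q^2,q)$ and $(q^2,q+1/q)$ as $q\to\infty$ shows that it is not. \qed

\subsection{The infinite case}
We finish the proof of Theorem \ref{main}. Replacing $Z_u$ by $Z_u/m_u$ changes $A_{uv}$ to $m_uA_{uv}m_v$, divides $l_u$ by $m_u^2$, and divides $\mu_{xy}$ by $m_xm_y$. So we may take $m\equiv1$. We may also assume that the graph of $A$ is connected. Indeed, $\mu_{xy}$ and $\Phi_{xy}$ vanish if $x,y$ lie in different components, and otherwise depend only on their component.

Let $K$ be a finite set containing $x$, $y$ and the exceptions to (\ref{dom}). For $a,b\in K$ consider the sum over excursions
\[
E_{ab}(d)=\sum_{n\ge1}\ \sum_{u_1,\dots,u_n\notin K}\frac{(-A_{au_1})(-A_{u_1u_2})\cdots(-A_{u_nb})}{\prod_{i=1}^n(A_{u_iu_i}+d_{u_i})},
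\]
in which consecutive states differ. For $u\notin K$ the numbers $|A_{uv}|/A_{uu}$, $v\neq u$, are sub-Markov transition probabilities. The chance of first entering $K$ at $b$ is at most one. So the total variations of the terms add up to at most $\sum_u|A_{au}|$, and $E_{ab}$ is the transform of an element of $\Alg$.

Let $\Lambda\supset K$ be finite, put $U=\Lambda\setminus K$, and let $E^\Lambda$ be $E$ with $d=\infty$ off $\Lambda$. Then $E^\Lambda\to E$ uniformly as $\Lambda\uparrow\X$. By connectedness the chain can leave $U$ from every state, so the Neumann series on $U$ converges and, for finite $d$,
\[
E^\Lambda(d)=A_{KU}(A_U+D_U)^{-1}A_{UK}.
\]
Extend $f\in\mathbb C^K$ to $\tilde f\in\mathbb C^\Lambda$ by $\tilde f_U=-(A_U+D_U)^{-1}A_{UK}f$. Then
\[
\re f^*(A_K-E^\Lambda)f=\re\tilde f^*(A_\Lambda+D_U)\tilde f\ge\tilde f^*A_\Lambda\tilde f\ge f^*\big((A_\Lambda^{-1})_K\big)^{-1}f\ge f^*(\Sigma_K)^{-1}f .
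\]
Passing to the limit, $A_K-E(d)$ has positive definite Hermitian part for every $d\in\Cp^\X$.

Put $\Gamma=(I+D_K)^{-1}$ and $W=I-\Gamma(I-A_K+E)$. The entries of both matrices are transforms of elements of $\Alg$. If $d$ is finite on $K$, then $W=\Gamma(A_K+D_K-E)$ is invertible. If some $d_u$ with $u\in K$ are infinite, the corresponding rows of $W$ are rows of the identity, and the same argument applies to the remaining principal submatrix. So $\det W$ has no zero on $\Cp^\X$. By Wiener's lemma and Cramer's rule, $(W^{-1}\Gamma)_{xy}$ is the transform of some $\nu\in\Alg$.

The restriction of $\nu$ to $\{l=0\text{ off }\Lambda\}$ has transform
\[
(A_K+D_K-E^\Lambda)^{-1}_{xy}=(A_\Lambda+D_\Lambda)^{-1}_{xy}.
\]
By the finite case, it is the image of $\bar H\mu_{xy}$ restricted to paths in $\Lambda$. Letting $\Lambda\uparrow\X$ shows that $\int|\bar H|\,d\mu_{xy}=\|\nu\|<\infty$ and that $\nu$ is the image of $\bar H\mu_{xy}$. Since $A_\Lambda^{-1}\to\Sigma$ entrywise, it also shows that $\mathcal L\nu(d)=\Phi_{xy}(d)$ for finitely supported $d\ge0$. Lemma \ref{laplace} gives (\ref{iso}). \qed

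\subsection{An Example: A Chain of Diamonds}
Let $\X=\{o_i,a_i,b_i:i\in\mathbb Z\}$. Let $J$ be the symmetric matrix whose nonzero entries are given by
\[
J(o_i,a_i)=J(o_i,b_i)=J(o_{i+1},a_i)=1,\qquad J(o_{i+1},b_i)=-1 .
\]
The graph is bipartite, and the rows indexed by the $o_i$ are orthogonal of length $2$. Hence $J^3=4J$. For $0<r<1$ the matrix $A=(r+r^{-1})I-J$ is bounded and uniformly positive definite on $\ell^2(\X)$. Its inverse $\Sigma$ is a quadratic polynomial in $J$, so it has finite range.

\begin{prop}\label{diamond}
If $2^{-1/4}\le r<1$, this field has no signed isomorphism at $(o_0,o_0)$.
\end{prop}

\begin{proof}
Suppose the measure $\nu$ of Lemma \ref{laplace} exists. Let $\Lambda\ni o_0$ be finite, and let $\Lambda'$ be a finite set containing $\Lambda$ and its neighbours. Sending $d_u\to\infty$ on $\Lambda'\setminus\Lambda$ conditions the field to vanish there. By the Markov property, its covariance on $\Lambda$ is then $A_\Lambda^{-1}$. Letting $\Lambda'\uparrow\X$, we see that $\nu$ restricted to $\{l=0\text{ off }\Lambda\}$ is $\nu^{A_\Lambda}_{o_0o_0}$.

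Take for $\Lambda$ one of the $2^n$ shortest paths from $o_0$ to $o_n$. Then $A_\Lambda$ is tridiagonal, and any $k$ consecutive vertices give the determinant $\delta_k=\sum_{j=0}^kr^{2j-k}\le r^{-k}/(1-r^2)$. A path in $\Lambda$ from $o_0$ visits all of $\Lambda$ exactly when it visits $o_n$. Therefore
\[
\nu(O_\Lambda)=\frac{\delta_{2n}}{\delta_{2n+1}}-\frac{\delta_{2n-1}}{\delta_{2n}}=\frac1{\delta_{2n}\delta_{2n+1}}\ge(1-r^2)^2r^{4n+1}.
\]
The faces $O_\Lambda$ are disjoint, so $\|\nu\|\ge r(1-r^2)^2\sum_{n\ge1}(2r^4)^n=\infty$, a contradiction.
\end{proof}

\section{The Mass of the Isomorphism}
We prove Theorem \ref{mass}. By (\ref{norm}), the task is to estimate $\|\nu^A_{xy}\|$. In this section $\lesssim$ hides constants depending only on $N$, and $\hat r(\xi)=\int e^{-i\langle\xi,l\rangle}r(l)\,dl$.

\subsection{The upper bound}
Put $R=\sqrt\kappa$, so that $I\le A\le R^2I$. The same bounds hold for each $A_\Lambda$, and by Lemma \ref{series} the mass on $O_\Lambda$ depends only on $A_\Lambda$. If $|\Lambda|\le2$, all paths from $x$ to $y$ in $\Lambda$ have the same sign, so this mass is at most $|(A_\Lambda^{-1})_{xy}|\le1$. It is therefore enough to treat the face $O_\X$ for each $N\ge3$.

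For $\re s>0$ let $\rho_s$ be the density of $\nu^{sA}_{xy}$ on $O_\X$, extended by zero to $\R^\X$. We must show that
\begin{equation}\label{goal}
\|\rho_1\|_1\lesssim R^{(N-2)/2}.
\end{equation}
An $L^2$ estimate will cost $R^{1/2}$ for each variable, so two variables must be handled at no cost. In $l_x$ we invert the transform exactly. In a second variable we use a bound on the number of sign changes.

Let $\X'=\X\setminus\{x\}$. Let $U_j$ be the uniform density on $[0,2^{-j}]$, and put $k_0=U_0$ and $k_j=U_j-U_{j-1}$ for $j\ge1$. For $\jj\in\{0,1,\dots\}^{\X'}$ let $K_\jj$ be convolution with $k_{j_u}$ in each variable $l_u$, $u\in\X'$. Since $U_j$ is an approximate identity,
\begin{equation}\label{dyadic}
\|\rho_1\|_1\le\sum_\jj\|K_\jj\rho_1\|_1 .
\end{equation}
For $z\in\X'$ define a norm, at most the $L^1$ norm, by
\[
\|r\|_{(z)}=\int\sup_{c>0}\Big|\int_0^cr(l)\,dl_z\Big|\prod_{u\ne z}dl_u .
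\]

We need two published facts. First, if $f(p,w)$ is globally subanalytic and integrable in $w$ for each $p$, then $\int f(p,w)\,dw$ is a polynomial in globally subanalytic functions of $p$ and their logarithms (\cite{CLR}; see \cite[Theorem 1.3]{CM}). Second, such functions are definable in the structure $\R_{\mathrm{an},\exp}$, which is o-minimal \cite{DM}. By uniform finiteness, when all coordinates of $p$ but one are fixed, the sets where the integral is positive or negative are unions of a bounded number of intervals and points. The bound does not depend on the fixed coordinates.

\begin{lem}\label{signs}
For all $\jj$ and all $z\in\X'$,
\[
\|K_\jj\rho_1\|_1\lesssim\sup_{\re s=1/2}|s|^{-2N}\|K_\jj\rho_s\|_{(z)} .
\]
\end{lem}

\begin{proof}
Put $q(l,\theta)=\sum_{u,v}A_{uv}\sqrt{l_ul_v}\cos(\theta_u-\theta_v)$, so that $q\ge\sum_ul_u$. Let $d\theta$ be the uniform probability on $[0,2\pi]^\X$. The complex Gaussian integral, in polar coordinates, reads
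\[
\frac1{\det(sA+D)}=\int_{O_\X}e^{-\langle d,l\rangle}\int e^{-sq}\,d\theta\,dl .
\]
The cofactor $p(s,d)=\det(sA+D)\,(sA+D)^{-1}_{xy}$ has total degree at most $N-1$ in $(s,d)$, and degree at most one in each $d_u$. Multiplication of a transform by $d_u$ corresponds to differentiation in $l_u$ in the sense of distributions. Hence, as in \cite{BHK}, on $O_\X$ we have
\begin{equation}\label{bhk}
\rho_s=p(s,\partial_l)\int e^{-sq}\,d\theta=\sum_{k=0}^{N-1}s^k\int P_k\,e^{-sq}\,d\theta .
\end{equation}
The $P_k$ are real polynomials in the $A_{uv}$, $l_u^{\pm1/2}$ and $\cos(\theta_u-\theta_v)$. Each $l_u$ is differentiated at most once, so its exponent is at least $-1/2$. Thus the $P_k$ are integrable on bounded sets.

For $\varphi\in C^{N-1}[0,\infty)$ put $\rho[\varphi]=\sum_k(-1)^k\int P_k\,\varphi^{(k)}(q)\,d\theta$ on $O_\X$, and zero elsewhere. Let $\varphi_T(q)=(T-q)_+^{2N+3}/(2N+3)!$. For $q\ge0$,
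\[
e^{-q}=\int_0^\infty\varphi_T(q)e^{-T}dT,\qquad\varphi_T(q)=\int_\R c_T(\tau)e^{-(1/2+i\tau)q}\,d\tau .
\]
The second formula is Fourier inversion for $\chi(q)e^{q/2}\varphi_T(q)$, where $\chi$ is smooth, equals $1$ on $[0,\infty)$ and vanishes below $-1$. This function is $C^{2N+2}$ with support in $[-1,T]$. Integration by parts gives
\[
\int(1+|\tau|)^{2N}|c_T(\tau)|\,d\tau\lesssim(1+T)^{2N+4}e^{T/2}.
\]
Both formulas may be differentiated $N-1$ times in $q$. Therefore
\begin{equation}\label{mix}
\rho_1=\int_0^\infty\rho[\varphi_T]\,e^{-T}dT,\qquad\rho[\varphi_T]=\int_\R c_T(\tau)\,\rho_{1/2+i\tau}\,d\tau,
\end{equation}
with absolute convergence in $L^1$ of every bounded set.

Now $K_\jj\rho[\varphi_T](l)$ is an absolutely convergent integral of a globally subanalytic function. Its parameters are $l$, $A$, $T$ and the widths $2^{-j_u}$, which we treat as real variables; there is one such family for each set $\{u:j_u=0\}$. So its number of sign changes in $l_z$ is bounded in terms of $N$ alone. Integrating over the intervals of constant sign gives
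\[
\|K_\jj\rho[\varphi_T]\|_1\lesssim\|K_\jj\rho[\varphi_T]\|_{(z)}.
\]
Use the first formula of (\ref{mix}) in the $L^1$ norm, then this inequality, then the second formula in the norm $\|\cdot\|_{(z)}$. The remaining integral $\int_0^\infty(1+T)^{2N+4}e^{-T/2}dT$ is finite.
\end{proof}

From now on $\re s=1/2$. For real $\xi,\xi'$ and $t>0$ put
\begin{gather*}
\omega(\xi)=\frac1{1+\xi^2/R^2},\qquad B_t=|s|^{2N}t^{-1/2}e^{-t/4},\\
a(\xi)=\min\Big(1,\frac{R^2}{|\xi|}\Big),\qquad b(\xi,\xi')=\min\Big(1,|\xi-\xi'|\sqrt{\omega(\xi)\omega(\xi')}\Big).
\end{gather*}
Let $\tilde f_t$ be the Fourier transform of $\rho_s$ in the variables $\{l_u\}_{u\in\X'}$, at $l_x=t$.

\begin{lem}\label{symbol}
For almost every $t$ the following holds. In each variable $u\in\X'$, either evaluate $\tilde f_t$ at $\xi_u$, or take the difference of its values at $\xi_u$ and $\xi_u'$. The result has modulus $\lesssim B_t\prod_uw_u$, where $w_u=a(\xi_u)$ in the first case and $w_u=b(\xi_u,\xi'_u)$ in the second.
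\end{lem}

\begin{proof}
For $\xi\in\R^{\X'}$ let $\Xi=\diag(\xi)$ and $G=(sA_{\X'}+i\Xi)^{-1}$, both padded with zeros at $x$. Define $g\in\mathbb C^\X$ by $g_x=1$ and $g_{\X'}=-sGA_{\X'x}$, and put $\psi=s(Ag)_x$. Then $(sA+i\Xi)g=\psi e_x$, where $e_x$ is the coordinate vector. Hence $\re\psi=\mathcal E/2$, with $\mathcal E=g^*Ag\ge|g|^2\ge1$. The Fourier transform of $\nu_{xy}^{sA}$ is
\[
\frac{g_y}{\psi+i\xi_x}=\int_0^\infty e^{-i\xi_xt}f_t(\xi)\,dt,\qquad f_t=g_y\,e^{-t\psi}.
\]
By Lemma \ref{series}, $G$ extends continuously to $(\R\cup\{\infty\})^{\X'}$, and so does $f_t$. Subtracting the value at $\xi_u=\infty$ removes the part of the measure on $\{l_u=0\}$, and there is no mass on $\{l_x=0\}$. So for almost every $t$, $\tilde f_t$ is obtained from $f_t$ by making this subtraction in every variable.

We now estimate derivatives of $f_t$. Write $\omega_u=\omega(\xi_u)$, and note that $|Ak|^2\le R^2k^*Ak$ for every vector $k$. For $u\in\X'$ we have $|\xi_ug_u|=|s(Ag)_u|\le|s|R\sqrt{\mathcal E}$. Thus
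\begin{equation}\label{gbound}
|g_y|\le\sqrt{\mathcal E},\qquad|g_u|\lesssim|s|\sqrt{\omega_u\mathcal E}.
\end{equation}
For $v\in\X'$ let $k=Ge_v$ and $\mathcal E_v=k^*Ak$. Then $s(Ak)_u+i\xi_uk_u=1_{\{u=v\}}$ on $\X'$. Pairing with $k$ gives $|k|^2\le\mathcal E_v=2\re k_v$, so $\mathcal E_v\le4$. The imaginary part of the equation at $v$ gives $|\xi_v|\mathcal E_v/2\le|s|R\sqrt{\mathcal E_v}$. Together these give $\mathcal E_v\lesssim|s|^2\omega_v$. For $u\in\X'\setminus\{v\}$ the equation gives $|k_u|\lesssim|s|\sqrt{\omega_u\mathcal E_v}$, as in (\ref{gbound}). Hence
\begin{equation}\label{Gbound}
|G_{yv}|\lesssim|s|\sqrt{\omega_v},\qquad|G_{uv}|\lesssim|s|^2\sqrt{\omega_u\omega_v}\quad(u\ne v).
\end{equation}
The derivatives with respect to $\xi_u$ are
\[
\partial_u\psi=ig_u^2,\qquad\partial_ug_v=-iG_{vu}g_u,\qquad\partial_uG_{vv'}=-iG_{vu}G_{uv'} .
\]
For $S\subset\X'$ let $\partial^S=\prod_{u\in S}\partial_u$. Then $\partial^Sf_t$ is a sum of boundedly many terms. Up to a constant, each is the product of $e^{-t\psi}$, one factor $g_y$ or $G_{yu_1}G_{u_1u_2}\cdots g_{u_n}$, and factors $t\,g_{v_1}G_{v_1v_2}\cdots g_{v_{n'}}$ (which is $tg_{v_1}^2$ when $n'=1$). The lists $(u_i)$ and $(v_i)$ in a term partition $S$. By (\ref{gbound}), (\ref{Gbound}) and $\mathcal E\ge1$,
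\begin{equation}\label{deriv}
|\partial^Sf_t|\lesssim|s|^{2N}\sqrt{\mathcal E}\,(1+t\mathcal E)^Ne^{-t\mathcal E/2}\prod_{u\in S}\omega_u\lesssim B_t\prod_{u\in S}\omega_u .
\end{equation}

Give the circle $\R\cup\{\infty\}$ the length element $\omega\,d\xi$. With $\xi=R\tan\vartheta$ this is $R\,d\vartheta$ on $\R/\pi\mathbb Z$. So the distance between $\xi$ and $\xi'$ is at most
\[
\tfrac\pi2R\,|\sin(\vartheta-\vartheta')|=\tfrac\pi2|\xi-\xi'|\sqrt{\omega(\xi)\omega(\xi')},
\]
and the distance from $\xi$ to $\infty$ is at most $R^2/|\xi|$. The quantity in the lemma is a mixed difference of $f_t$, taken in each variable between $\xi_u$ and either $\infty$ or $\xi_u'$. Let $S=\{u:w_u<1\}$. Integrate (\ref{deriv}) along shortest arcs in the variables of $S$, and use the triangle inequality in the others. Points at infinity are covered by continuity of $f_t$.
\end{proof}

\begin{lem}\label{pieces}
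Put $\beta_j=R^{1/2}\min(2^j/R,\,R/2^j)^{1/3}$. For all $\jj$ and all $z\in\X'$,
\[
\|K_\jj\rho_s\|_{(z)}\lesssim|s|^{2N}\prod_{u\in\X'\setminus\{z\}}\beta_{j_u}.
\]
\end{lem}

\begin{proof}
Let $\Delta_h$ denote the mixed difference with step $h_u$ in the variable $\xi_u$. For $r\in L^1((0,\infty)^n)$ with $n\le N$, we have Bernstein's inequality
\begin{equation}\label{bern}
\|r\|_1\lesssim\sum_{h\in(2^{\mathbb Z})^n}\Big(\prod_uh_u^{-1/2}\Big)\|\Delta_h\hat r\|_2 .
\end{equation}
To see this, apply Cauchy--Schwarz on each box $\prod_u[1/h_u,2/h_u]$, where $|e^{-ih_ul_u}-1|\ge2\sin\frac12$, and then Plancherel's theorem.

At $l_x=t$, the Fourier transform of $K_\jj\rho_s$ is $\tilde f_t(\xi)\prod_u\hat k_{j_u}(\xi_u)$. In one variable, $\Delta_h(\hat kf)(\xi)=\hat k(\xi)\Delta_hf(\xi)+\Delta_h\hat k(\xi)f(\xi+h)$. So by Lemma \ref{symbol}, each variable to which (\ref{bern}) is applied contributes a factor $\gamma_{j_u}$, where
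\[
\gamma_j=\sum_{h\in2^{\mathbb Z}}h^{-1/2}\Big(\|\hat k_j\,b(\cdot,\cdot+h)\|_2+\|(\Delta_h\hat k_j)\,a(\cdot+h)\|_2\Big).
\]
Put $L=2^j$. Since $|k_j|\le L$ and $k_j$ is supported in $[0,2/L]$,
\[
|\hat k_j|\lesssim1,\quad\|\hat k_j\|_2\lesssim L^{1/2},\quad|\Delta_h\hat k_j|\lesssim\min(1,h/L),\quad\|\Delta_h\hat k_j\|_2\lesssim L^{1/2}\min(1,h/L).
\]
For $j\ge1$, $k_j$ is a step function with mean zero, and $|\hat k_j(\xi)|\lesssim\min(|\xi|/L,L/|\xi|)$.

The bounds $a\le1$ and $b(\xi,\xi+h)\le\min(1,h)$ give $\gamma_j\lesssim L^{1/2}$. Hence $\gamma_0\lesssim1$, and $\gamma_j\lesssim\beta_j$ for $L\le R$.

Let $L>R$. Then $|\hat k_j|\sqrt\omega\lesssim R/L$ and $\int\omega=\pi R$, so the first norm in $\gamma_j$ is $\lesssim R^{1/2}hR/L$. It is also $\lesssim R^{1/2}h^{1/4}$, because
\[
b(\xi,\xi+h)\le\min\big(1,hR^2/\xi^2\big)+\min\big(1,hR^2/(\xi+h)^2\big).
\]
The second norm is $\lesssim R\min(1,h/L)$, because $\|a\|_2\lesssim R$. Splitting the two sums at $h=(L/R)^{4/3}$ and $h=L$ respectively gives
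\[
\gamma_j\lesssim R^{1/2}(R/L)^{1/3}+RL^{-1/2}\lesssim\beta_j .
\]

If $j_z=0$, apply (\ref{bern}) in all the variables of $\X'$ and use $\gamma_0\lesssim1$. If $j_z\ge1$, first use the inversion bound
\[
\sup_c\Big|\int_0^cr\,dl_z\Big|\le\frac1\pi\int|\hat r(\xi_z)|\,\frac{d\xi_z}{|\xi_z|}
\]
in the variable $l_z$. Then apply (\ref{bern}) in the other $N-2$ variables at fixed $\xi_z$. The variable $z$ now contributes $\int|\hat k_{j_z}(\xi)|\,d\xi/|\xi|\lesssim1$. In both cases the integral over the slice $l_x=t$ is $\lesssim B_t\prod_{u\ne x,z}\beta_{j_u}$. Finally, $\int_0^\infty B_t\,dt\lesssim|s|^{2N}$.
\end{proof}

By Lemmas \ref{signs} and \ref{pieces}, $\|K_\jj\rho_1\|_1\lesssim\prod_{u\ne x,z}\beta_{j_u}$ for each of the $N-1$ choices of $z$. Take the geometric mean of these bounds and put $\alpha=(N-2)/(N-1)>0$. Then (\ref{dyadic}) gives
\[
\|\rho_1\|_1\lesssim\sum_\jj\prod_{u\in\X'}\beta_{j_u}^{\alpha}=\Big(\sum_{j\ge0}\beta_j^\alpha\Big)^{N-1}\lesssim R^{\alpha(N-1)/2}=R^{(N-2)/2}.
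\]
This is (\ref{goal}), and the upper bound in Theorem \ref{mass} follows. \qed

\subsection{An Example Attaining the Bound: A Noisy Sum}
The choice $\Sigma=I$ gives $M_N(\kappa)\ge1$. So for the lower bound we may assume that $N=n+1\ge3$ and that $\kappa$ is large. Let $Z_1,\dots,Z_n,\varepsilon$ be independent standard normals, and put
\[
Z_0=Z_1+\dots+Z_n+\delta\varepsilon,\qquad\delta=2N/\sqrt\kappa\le1 .
\]
The covariance of $(Z_0,\dots,Z_n)$ has trace at most $2N$, and its inverse has trace at most $2N/\delta^2$. Dividing the covariance by $2N$ puts its eigenvalues in $[1/\kappa,1]$ and divides the least mass by $2N$. So it suffices to show that the measure $\nu$ for $x=y=0$ satisfies $\|\nu\|\gtrsim\delta^{-(n-1)/2}$.

Tilting first in $Z_1,\dots,Z_n$ and then in $Z_0$ gives
\[
\Phi_{00}(d)=\frac1{d_0+\psi},\qquad\psi=\Big(\delta^2+\sum_{u=1}^n\frac1{1+d_u}\Big)^{-1}.
\]
Take $d_u=i\eta_u/\delta$ for $u\ge1$, with $\eta$ near $\mathbf 1=(1,\dots,1)$. Then
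\[
\psi=\frac1\delta\Big(\delta+\sum_u\frac1{\delta+i\eta_u}\Big)^{-1}=\frac i\delta\,\sigma(\eta)+\psi_1(\eta,\delta),\qquad\sigma(\eta)=\Big(\sum_u\frac1{\eta_u}\Big)^{-1},
\]
where $\psi_1$ is smooth near $(\mathbf 1,0)$. Write $l=(t,l')$. By the formula for $\Phi_{00}$, the $t$-marginal of $e^{-i\langle\eta,l'\rangle/\delta}\nu$ is $e^{-t\psi}dt$. Let $\chi$ be smooth, with integral one and support in a small fixed neighbourhood of $\mathbf 1$. Then
\[
\Theta(t,l')=1_{[1,2]}(t)\int\chi(\eta)\,e^{t\psi_1(\eta,\delta)}\,e^{i(t\sigma(\eta)-\langle\eta,l'\rangle)/\delta}\,d\eta
\qquad\text{satisfies}\qquad\int\Theta\,d\nu=1 .
\]
The Hessian of $\sigma$ at $\mathbf 1$ is $2n^{-2}(n^{-1}\mathbf 1\mathbf 1^T-I)$, and its leading $(n-1)\times(n-1)$ block is negative definite. The amplitude $\chi e^{t\psi_1}$ has derivatives bounded uniformly for $t\in[1,2]$ and small $\delta$. Stationary phase in $\eta_1,\dots,\eta_{n-1}$ \cite[Chapter VIII]{St} therefore gives $|\Theta|\lesssim\delta^{(n-1)/2}$, uniformly in $t$ and in the linear term $l'$. Hence
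\[
\|\nu\|\ge\frac1{\sup|\Theta|}\gtrsim\delta^{-(N-2)/2}\gtrsim\kappa^{(N-2)/4}.
\]
This completes the proof of Theorem \ref{mass}. \qed

\end{document}
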